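# Polylogarithmic Fully Dynamic Normalised Cut, up to a Small Additive Error

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a fully dynamic data structure for the Normalised Cut problem on arbitrary unweighted graphs. For a parameter $\delta>0$, it supports edge insertions and deletions in amortised time $\tilde O(\delta^{-3})$. Given $k$ at query time, it computes in time $\tilde O(k^5)$ an implicit partition into exactly $k$ clusters whose normalised cut is at most $O(\log^4 n)\cdot\mathrm{OPT}+\delta$. It then labels any vertex in time $O(\log n)$. Nothing is assumed about degrees, cluster sizes or the spectrum. The guarantee holds with high probability over polynomially many updates, even against an adaptive adversary.

The result follows from a deterministic reduction that makes any static tree cut sparsifier of logarithmic depth fully dynamic. On each set $S$, the reduction loses only a constant factor and an additive term proportional to $\delta\,\mathrm{vol}(S)$. Earlier dynamic cut hierarchies have no additive term, but none of them has both polylogarithmic quality and polylogarithmic update time.

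## 1. Introduction

The clusters of an evolving graph appear, merge and dissolve at very different scales. A cluster holding a constant fraction of the edges changes slowly, and occasional recomputation is enough to follow it. A small cluster can be created or destroyed anywhere by a few updates. The *normalised cut* objective, which is the average conductance of the $k$ clusters, gives both kinds the same weight. This makes it difficult to maintain.

Jourdan et al. (2026) ask for a data structure with logarithmic update time, query time almost independent of the graph size, and $k$ chosen at query time. Following Jourdan et al. (2025), they use the equivalence with kernel $k$-means (Dhillon et al., 2004) and maintain a coreset for the kernel $D^{-1}AD^{-1}+\sigma D^{-1}$. On a loopless graph with $n$ vertices, the kernel $k$-means cost of a partition $\Pi$ is

$$\sigma(n-k)-k+k\cdot \mathrm{NC}(\Pi). \tag{1}$$

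The two problems have the same optimal partitions, but approximation ratios do not transfer between them. In an unweighted graph, the kernel is positive semi-definite only if $\sigma\ge 1/d_{\max}$. Once $n\ge k+2kd_{\max}/\varepsilon$, *every* partition is therefore a $(1+\varepsilon)$-approximation for (1). This leaves open whether comparable running times are possible with a guarantee on the normalised cut itself.

**Dynamic Clustering** The input is a loopless unweighted multigraph that starts empty and changes by one edge at a time. A vertex appears with its first edge and disappears with its last. We write $n$ for an upper bound on the number of vertices, and we assume there are at most $\mathrm{poly}(n)$ updates. A query specifies $k$ and a vertex set $Y$, and asks for the labels of $Y$ in one good $k$-partition of the current graph. The notation $\tilde O$ hides factors polylogarithmic in $n$.

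### 1.1. Our Results

**Theorem 1** (Main result, informal version of Theorem 4). *For every $\delta\in[1/\mathrm{poly}(n),1]$, there is a fully dynamic data structure for unweighted graphs with amortised update time $\tilde O(\delta^{-3})$ and query time $\tilde O(k^5)+O(|Y|\log n)$. With high probability, its labels come from a partition into exactly $k$ clusters with normalised cut at most $O(\log^4n)\cdot\mathrm{OPT}_k+\delta$.*

The ratio does not depend on $k$ or $\delta$, and the update time does not depend on $k$. For every constant $c$, additive error $\log^{-c}n$ costs polylogarithmic time. The guarantee is purely multiplicative whenever $\mathrm{OPT}_k\ge\delta$.

Theorem 1 follows from a result about all cuts.

**Theorem 2** (Informal version of Theorem 4). *Suppose that tree cut sparsifiers of quality $q$ and logarithmic depth can be computed in near-linear time. Then, for a fully dynamic unweighted graph, we can maintain in amortised time $\tilde O(\delta^{-3})$ a tree $\mathcal T$ such that, with high probability, every vertex set $S$ satisfies*

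$$\mathrm{cut}(S)\le \mathrm{cut}_{\mathcal T}(S)\le O(q)\big(\mathrm{cut}(S)+\delta\,\mathrm{vol}(S)\big).$$

| Algorithm | Update time | Guarantee |
|---|---|---|
| **Ours** | $\tilde O(\delta^{-3})$ amortised | $O(\log^4n)\,\mathrm{OPT}_k+\delta$ for every $k$ |
| Jourdan et al. (2026) | $O(\log n)$ | ratio for the shifted objective (1) |
| Laenen & Sun (2024) | $O(1)$ amortised, insertions only | requires a spectral gap |
| Goranci et al. (2021) | $n^{o(1)}$ | ratio $n^{o(1)}$ for all cuts |
| Goranci et al. (2026) | $n^{2/(L+1)}\log^{O(L)}n$ amortised | ratio $\tilde O(\log n)^{L+1}$ for sparsest cut, oblivious adversary |

*Table 1.* Comparison of dynamic data structures. The last two have no additive error, so they remain preferable when the optimum is extremely small. In the last row, $\tilde O$ hides only $\log\log n$ factors.

**Our Approach** Existing dynamic cut hierarchies build each level from an approximation of the previous one, so their errors multiply. We build every static structure directly from the input graph.

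The vertices are partitioned into *frozen blocks*, each summarised once, when it is created. Edges that the summaries no longer describe correctly are *defects*. When a set has many more defects than boundary edges, we make it a new block. This lowers the total number of defects by enough to pay for the new summary. When no such set exists, the old summaries still describe every cut up to a constant factor and the additive term.

**Paper Structure** Section 2 fixes notation, and Section 3 recalls the static construction. Section 4 maintains the blocks, Section 5 joins their summaries into one tree, and Section 6 answers queries. Section 7 discusses limitations. The formal theorem appears in Appendix A.

### 1.2. Related Work

Table 1 lists the closest dynamic results. Peng et al. (2026) maintain random-walk quantities in time polynomial in the inverse spectral gap, for graphs that always remain expanders. Our dependence on $\delta$ is of a similar kind, but we need no promise on the graph. Static algorithms that solve normalised cut problems through trees are given by Alimi et al. (2022) and Hanauer et al. (2024). A constant ratio on all graphs appears out of reach, since the closely related uniform sparsest cut problem is NP-hard to approximate within any constant (OpenAI, 2026).

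Several of our steps adapt known ideas. Regrouping a set to reduce the number of inter-cluster edges is used statically by Bienkowski et al. (2003). Our local flow rule follows Awerbuch & Leighton (1993) and the dynamic load balancing of Sawlani & Wang (2020). The level-set argument is that of local flow algorithms and expander pruning (Henzinger et al., 2017; Saranurak & Wang, 2019). Pruning only removes vertices from a cluster, whereas our blocks also merge. The uncrossing in Lemma 7 is the usual argument for isolating cuts.

## 2. Preliminaries

Let $G=(V,E)$ be the current graph and $d_v$ the degree of $v$. For $S\subseteq V$, let $\mathrm{vol}(S)=\sum_{v\in S}d_v$, let $\mathrm{cut}(S)$ be the number of edges leaving $S$, and let $\Phi(S)=\mathrm{cut}(S)/\mathrm{vol}(S)$. Each inserted edge has its own identity, and a vertex that disappears and returns counts as a new vertex.

**Definition 1** (Normalised cut). For a partition $\Pi=\{\pi_1,\dots,\pi_k\}$ of $V$ into non-empty sets, $\mathrm{NC}(\Pi)=\frac1k\sum_j\Phi(\pi_j)$. Its minimum value is $\mathrm{OPT}_k$.

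We use *vertex* for graphs and *node* for trees.

**Definition 2** (Hierarchy). A hierarchy on $U\subseteq V$ is a rooted tree $\mathcal T$ in which every vertex of $U$ is a leaf. For a non-root node $X$, let $V(X)$ be the set of vertices in its subtree, and let $\mathrm{cap}(X)\ge0$ be the capacity of the edge above it. For a set $Z$ of non-root nodes, let $\partial Z$ be the total capacity of tree edges with exactly one end in $Z$. For $S\subseteq U$, let $\mathrm{cut}_{\mathcal T}(S)$ be the minimum of $\partial Z$ over all such $Z$ with $Z\cap U=S$.

A hierarchy on $V$ is *dominating* if $\mathrm{cap}(X)\ge\mathrm{cut}(V(X))$ for all $X$. In this case

$$\mathrm{cut}(Z\cap V)\le\partial Z. \tag{2}$$

Indeed, if an edge $uv$ leaves $Z\cap V$, then the tree path from $u$ to $v$ contains a boundary edge of $Z$. The capacity of that tree edge counts $uv$.

## 3. Static Cut Hierarchies

We use one external result.

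**Theorem 3** (Räcke et al., 2014; Peng, 2016). *There is a randomised algorithm that takes a connected multigraph with $m\le\mathrm{poly}(n)$ edges and at most $n$ vertices, runs in time $O(m\tau)$ with $\tau=\log^{O(1)}n$, and returns a tree of depth $O(\log n)$ whose leaves are the vertices. The capacity of each tree edge is the size of the graph cut that it induces. With high probability, for every vertex set $S$, the minimum tree cut separating $S$ from the other leaves is at most $q\cdot\mathrm{cut}(S)$, where $q=O(\log^4n)$.*

We always run this algorithm with the global bound $n$ as its size parameter, so the failure probability is $1/\mathrm{poly}(n)$ even on small inputs. We keep $q\geq 1$ and $\tau$ symbolic, since any construction with these properties can be substituted. For recent improvements to $q$, see Agassy et al. (2025).

**Lemma 1.** *For any $U\subseteq V$, we can compute in time $O(\tau\,\mathrm{vol}(U))$ a hierarchy $\mathcal T$ on $U$ of depth $O(\log n)$ with $\mathrm{cap}(X)=\mathrm{cut}(V(X))$ for all $X$. With high probability, $\mathrm{cut}_{\mathcal T}(S)\le q\cdot\mathrm{cut}(S)$ for all $S\subseteq U$.*

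*Proof.* Contract $V\setminus U$ to one vertex $g$, which is isolated if no edge leaves $U$. Apply Theorem 3 to each connected component. Root the tree containing $g$ at $g$, and attach the other trees to $g$ by edges of capacity zero. ∎

## 4. Frozen Blocks for Dynamic Graphs

We maintain a partition of $V$ into blocks. The *birth graph* $G_B$ of a block $B$ is the graph at the time $B$ was created, and $\mathrm{cut}_B$ is its cut function. A block can lose vertices but never gains any. A new vertex forms a singleton block, created just before its first edge is inserted. A vertex that disappears leaves its block.

The only other operation is $\mathrm{Refresh}(S)$. It removes the vertices of $S$ from their blocks and makes $S$ a new block.

**Definition 3** (Defects). Let $v$ lie in block $B$. An edge incident to $v$ is a *defect at $v$* if it belongs to exactly one of $G$ and $G_B$, or if it belongs to both and its other endpoint is outside $B$. Let $\mathrm{def}(v)$ be the number of defects at $v$, and let $\mathrm{def}(S)=\sum_{v\in S}\mathrm{def}(v)$.

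Birth graphs need not be stored. With timestamps on edges and blocks, the counts $\mathrm{def}(v)$ are maintained in time $O(1)$ per update and $O(\mathrm{vol}(S))$ per refresh.

**Lemma 2.** *For every $S\subseteq V$, we have $\sum_B\mathrm{cut}_B(S\cap B)\le\mathrm{cut}(S)+\mathrm{def}(S)$.*

*Proof.* Consider an edge of $G_B$ from $v\in S\cap B$ to $u\notin S\cap B$. If it is not a defect at $v$, then it is an edge of $G$ and $u\in B$. Hence $u\notin S$, and the edge is counted by $\mathrm{cut}(S)$. ∎

Our goal is to restore the following invariant after every update:

$$\mathrm{def}(S)\le4\,\mathrm{cut}(S)+2\delta\,\mathrm{vol}(S)\qquad\text{for all }S\subseteq V. \tag{3}$$

### 4.1. Paying for Refreshes

Call a non-empty set $S$ *overloaded* if

$$\mathrm{def}(S)\ge4\,\mathrm{cut}(S)+\tfrac\delta2\mathrm{vol}(S).$$

**Lemma 3.** *Suppose that only overloaded sets are refreshed. During the first $t$ updates there are at most $4t$ refreshes, of total volume at most $8t/\delta$. The total absolute change of the values $\mathrm{def}(v)$ is $O(t)$.*

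*Proof.* An update increases $\mathrm{def}(V)$ by at most 2. After $\mathrm{Refresh}(S)$, the defects in $S$ are exactly its boundary edges. Each boundary edge also creates at most one defect outside $S$. So the refresh decreases $\mathrm{def}(V)$ by at least

$$\mathrm{def}(S)-2\,\mathrm{cut}(S)\ge\tfrac12\mathrm{def}(S).$$

Since $\mathrm{def}(V)$ starts at zero and stays non-negative, the sum of $\mathrm{def}(S)$ over all refreshes is at most $4t$. Every overloaded set has $\mathrm{def}(S)\ge\max\{1,\frac\delta2\mathrm{vol}(S)\}$, which gives the first two bounds.

The total increase of the individual counts is at most $2t+2\sum\mathrm{cut}(S)\le4t$. Their total decrease is no larger. ∎

### 4.2. Finding Overloaded Sets

It remains to find an overloaded set or certify (3), without examining the whole graph. We do both by trying to spread the defects with a flow.

Choose an integer $H=\Theta(\delta^{-1}\log n)$ such that $(1+\delta/16)^H$ exceeds the largest possible volume. Let $\eta=1/\lceil 8H/\delta\rceil$, so that $\eta=\Theta(\delta^2/\log n)$.

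Every edge $e=uv$ carries a flow $f_e(u,v)=-f_e(v,u)$, which is a multiple of $\eta$ in $[-4,4]$. New edges carry no flow, and a refresh leaves the flow unchanged. The *excess* and *height* of a vertex are

$$x_v=\mathrm{def}(v)-\sum_{e=vu}f_e(v,u),\qquad h_v=\min\{3\delta,\max\{0,x_v/d_v\}\}.$$

To avoid frequent scans of high-degree vertices, each vertex also has a *published height* $\hat h_v$. Whenever $|h_v-\hat h_v|>\eta$, we set $\hat h_v\gets h_v$ and scan the edges at $v$.

An edge $e=uv$ is *unstable from $u$ to $v$* if $\hat h_u-\hat h_v\ge6\eta$ and $f_e(u,v)<4$. We keep a list of unstable edges, rechecking an edge when it is inserted, when it is scanned, and when its flow changes. We also keep the vertices in a heap ordered by $h_v$.

**Algorithm 1** Processing an edge update

1. Apply the update and adjust the defects, excesses and heights of its endpoints.
2. While some edge $e$ is unstable from $u$ to $v$, increase $f_e(u,v)$ by $\eta$. We call this a *push*.
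3. If $h_v\le2\delta$ for all $v$, stop.
4. Let $S_i=\{v:h_v>2\delta-8\eta i\}$. Find the least $i\ge0$ with $\mathrm{vol}(S_{i+1})\le(1+\delta/16)\mathrm{vol}(S_i)$.
5. Call $\mathrm{Refresh}(S_i)$, adjust the excesses and heights, and return to line 2.

**Lemma 4.** *Algorithm 1 refreshes only overloaded sets, and (3) holds when it stops. Its amortised running time is $O(\delta^{-3}\log^3n)$.*

*Proof.* For any $S$, let $\mathrm{out}(S)$ be the net flow leaving $S$. Then

$$\mathrm{def}(S)=\sum_{v\in S}x_v+\mathrm{out}(S). \tag{4}$$

**Invariant.** When the algorithm stops, $x_v\le2\delta d_v$ for every $v$. Since $\mathrm{out}(S)\le4\,\mathrm{cut}(S)$, equation (4) gives (3).

**Overloaded sets.** In line 4, the set $S_0$ is non-empty. By the choice of $H$, the index $i$ exists and satisfies $i<H$. Every $v\in S_i$ therefore has $h_v>\delta$, and so $x_v>\delta d_v$.

Consider an edge from $u\in S_i$ to $v\notin S_{i+1}$. It has $h_u-h_v>8\eta$, and hence $\hat h_u-\hat h_v>6\eta$. No edge is unstable, so it carries 4 units out of $S_i$.

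Every other boundary edge of $S_i$ ends in $S_{i+1}\setminus S_i$. There are at most $\frac\delta{16}\mathrm{vol}(S_i)$ of these, and each carries at least $-4$ units out. By (4),

$$\mathrm{def}(S_i)\ge\delta\,\mathrm{vol}(S_i)+4\,\mathrm{cut}(S_i)-8\cdot\tfrac\delta{16}\mathrm{vol}(S_i).$$

Thus $S_i$ is overloaded, and Lemma 3 applies.

**Pushes.** Define the non-negative potential

$$P=\sum_v\int_0^{\max\{0,x_v\}}\min\{3\delta,y/d_v\}\,dy.$$

Before a push from $u$ to $v$, we have $h_u-h_v\ge4\eta$. During the push, each of the two heights moves by at most $\eta$. So the push decreases $P$ by at least $2\eta^2$.

A unit change of $x_v$ changes $P$ by at most $3\delta$, and a unit change of $d_v$ changes it by at most $9\delta^2/2$. Apart from pushes, excesses change only when defects change or when an edge carrying at most 4 units is deleted. By Lemma 3, these changes total $O(t)$ over $t$ updates. There are therefore $O(t\delta/\eta^2)$ pushes.

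**Scans.** Consider a scan of $v$ when its degree is $d$. If its degree has been below $d/2$ since the previous scan (or since $v$ appeared), we charge the scan to the intervening insertions.

Otherwise, throughout this period each push moved $h_v$ by at most $2\eta/d$, and each other unit change of $x_v$ or $d_v$ moved it by $O(1/d)$. The total movement exceeds $\eta$. The scan is thus paid for by charging $O(1)$ per push and $O(1/\eta)$ per other unit change. All scans together cost $O(t\delta/\eta^2)$.

**Total.** Line 4 reads vertices from the heap in decreasing order of height. It takes time $O((H+\mathrm{vol}(S_i))\log n)$, which sums to $O(t\delta^{-1}\log^2n)$ by Lemma 3. Each change of height costs one heap operation. The total time is $O(t\delta\eta^{-2}\log n)=O(t\delta^{-3}\log^3n)$. ∎

## 5. From Blocks to a Dynamic Hierarchy

When a block $B$ is created, we compute a hierarchy $\mathcal T_B$ on it using Lemma 1. We write $c(X)$ for its capacities, which never change. A leaf is *departed* if its vertex has since left $B$.

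We cannot simply add each defect to all the capacities above it. One badly damaged subtree would then spoil every cluster containing it. Instead, we detach such subtrees.

**Definition 4** (Loads). We define the *load* $\ell(X)$ and the status of each non-root node of $\mathcal T_B$, from the leaves upwards. A departed leaf is *detached* and needs no load. A leaf $v\in B$ has load $\mathrm{def}(v)$. An internal node has load

$$\ell(X)=\sum_{\text{attached children }X'}\ell(X')+\sum_{\text{detached children }X'}c(X').$$

A node other than a departed leaf is *detached* if $\ell(X)>2c(X)$, and *attached* otherwise.

The dynamic hierarchy $\mathcal T$ is obtained in three steps. First identify the roots of all the trees $\mathcal T_B$ and remove the departed leaves. Then make every detached node a child of the common root. Finally, set

$$\mathrm{cap}(X)=c(X)+\ell(X).$$

From now on, $V(X)$ refers to $\mathcal T$, and $\mathrm{vol}(X)$ means $\mathrm{vol}(V(X))$. Let $D=O(\log n)$ bound the depth of $\mathcal T$.

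**Lemma 5.** *The hierarchy $\mathcal T$ is dominating.*

*Proof.* Let $X$ come from $\mathcal T_B$, and let $X_1,\dots,X_r$ be its highest detached proper descendants in $\mathcal T_B$. The set $V(X)$ is the original vertex set of $X$ with those of $X_1,\dots,X_r$ removed. Hence

$$\mathrm{cut}_B(V(X))\le c(X)+\sum_jc(X_j).$$

Every current edge that leaves $V(X)$ and is absent from $G_B$ is a defect in $V(X)$. Expanding Definition 4 gives $\ell(X)=\mathrm{def}(V(X))+\sum_jc(X_j)$. So $\mathrm{cut}(V(X))\le c(X)+\ell(X)$. ∎

**Lemma 6.** *If (3) holds and all static constructions have succeeded, then every $S\subseteq V$ satisfies*

$$\mathrm{cut}_{\mathcal T}(S)\le57q\big(\mathrm{cut}(S)+\delta\,\mathrm{vol}(S)\big).$$

*Proof.* In each $\mathcal T_B$, choose a node set $Z_B$ attaining $\mathrm{cut}_{\mathcal T_B}(S\cap B)$. It contains no departed leaf. Let $Z=\bigcup_BZ_B$, and let $\kappa$ be the total boundary capacity of the sets $Z_B$ in the original trees. By Lemmas 1 and 2,

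$$\kappa\le q\big(\mathrm{cut}(S)+\mathrm{def}(S)\big).$$

We bound $\partial Z$ in $\mathcal T$. The edge above an attached node $X$ is on the boundary only if it was so in the original tree, and $\mathrm{cap}(X)\le3c(X)$. These edges contribute at most $3\kappa$.

The edge above a detached node $X$ is on the boundary exactly when $X\in Z$, and then $\mathrm{cap}(X)\le\frac32\ell(X)$. Let $\Lambda$ be the total load of the detached nodes in $Z$. Expand each of these loads by Definition 4, continuing downwards through attached nodes of $Z$. Each node contributes at most one term over all the expansions, and the terms are of three kinds:

- $\mathrm{def}(v)$, for a vertex $v\in S$.
- At most $2c(X')$, for a node $X'\notin Z$ whose original parent is in $Z$. The edge above $X'$ is counted in $\kappa$.
- $c(X')\le\frac12\ell(X')$, for a detached node $X'\in Z$.

Therefore $\Lambda\le\mathrm{def}(S)+2\kappa+\Lambda/2$, and so $\Lambda\le2\,\mathrm{def}(S)+4\kappa$. It follows that

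$$\partial Z\le3\kappa+\tfrac32\Lambda\le9\kappa+3\,\mathrm{def}(S)\le9q\,\mathrm{cut}(S)+12q\,\mathrm{def}(S).$$

Applying (3) completes the proof. ∎

**Maintaining the Hierarchy** Every node stores its load, status and volume. A change to the defect count, degree or membership of a vertex affects these values only along its path to the root of $\mathcal T_B$. We recompute them upwards, in constant time per node. We also keep the non-root nodes of positive volume in a heap ordered by $\mathrm{cap}(X)/\mathrm{vol}(X)$.

An update affects two vertices, and a refresh of $S$ affects $O(\mathrm{vol}(S))$ vertices. By Lemma 3, the amortised cost of this section is $O(\delta^{-1}(\tau+\log^2n))$, including the static constructions.

## 6. Answering Queries

A *piece* is a connected set $K$ of non-root nodes of $\mathcal T$ that contains at least one vertex. Its volume is $\mathrm{vol}(K)=\mathrm{vol}(K\cap V)$, and its *ratio* is $\partial K/\mathrm{vol}(K)$. By (2), the ratio is at least $\Phi(K\cap V)$. The *top* of $K$ is its highest node. An *exit* of $K$ is a node outside $K$ whose parent is in $K$.

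**Lemma 7.** *There are $k$ disjoint pieces of total ratio at most $57qk(\mathrm{OPT}_k+\delta)$.*

*Proof.* Let $\pi_1,\dots,\pi_k$ be an optimal partition. Let $Z_i$ be an inclusion-minimal set attaining $\mathrm{cut}_{\mathcal T}(\pi_i)$. For $i\ne j$, the vertices in $Z_i\setminus Z_j$ are still exactly $\pi_i$. Every cut function satisfies

$$\partial(Z_i\setminus Z_j)+\partial(Z_j\setminus Z_i)\le\partial Z_i+\partial Z_j.$$

So both differences also attain their minima, and minimality forces $Z_i\cap Z_j=\emptyset$.

The connected components of $Z_i$ divide its boundary and its volume between them. One of them is therefore a piece of ratio at most $\partial Z_i/\mathrm{vol}(\pi_i)$. By Lemma 6, this is at most $57q(\Phi(\pi_i)+\delta)$. ∎

### 6.1. A Coreset of Tree Nodes

Let $\mathcal C$ consist of the first $4kD$ nodes of the heap, or of the whole heap if it is smaller. To *mark* a node means to delete the edge above it. We show that it suffices to mark nodes of $\mathcal C$.

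**Lemma 8.** *Suppose that there are $k$ disjoint pieces of total ratio $R$. Then we can mark a subset of $\mathcal C$ so that $k$ of the resulting components are pieces of total ratio at most $4R$.*

*Proof.* Let $\psi$ be the largest key in $\mathcal C$, or $\psi=\infty$ if $\mathcal C$ is the whole heap. Let the pieces be $K_i$, with ratios $\rho_i$. Call $K_i$ *cheap* if $\rho_i<\psi$. The top of a cheap piece has key at most $\rho_i$, so it lies in $\mathcal C$. We call it a *cheap top*.

**Cheap pieces.** Mark every cheap top. Also mark each exit of a cheap piece that lies in $\mathcal C$ and has a cheap top in its subtree. Then each cheap $K_i$ is contained in a component $K_i'$ with the same top.

Consider a boundary edge of $K_i'$ that is not a boundary edge of $K_i$. It lies above a highest marked node in the subtree of an unmarked exit $X$ of $K_i$. Any other piece that meets this subtree lies entirely within it, so its top is above its exits. The marked node must therefore be the top $X_j$ of some cheap piece $K_j$.

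Since $X$ is unmarked and has a cheap top in its subtree, $X\notin\mathcal C$. Hence

$$\mathrm{vol}(K_j)\le\mathrm{vol}(X)\le\mathrm{cap}(X)/\psi\le\rho_i\,\mathrm{vol}(K_i)/\psi\le\mathrm{vol}(K_i).$$

The new boundary edge thus adds at most $\mathrm{cap}(X_j)/\mathrm{vol}(K_j)\le\rho_j$ to the ratio of $K_i'$. Each $X_j$ is charged by at most one component. So the components $K_i'$ have total ratio at most $2\sum_{\text{cheap}}\rho_i$.

**Other pieces.** Suppose that $s\ge1$ pieces are not cheap. Then $|\mathcal C|=4kD$, so at least $4k$ nodes of $\mathcal C$ have the same depth. Their subtrees are disjoint, and at least $3k$ of them contain no cheap top. Such a subtree contains no marked node, so it lies within a single component.

If $K_i'$ contains $r$ of these subtrees, declare the $\lfloor r/2\rfloor$ of smallest volume *available*. Those that lie in no $K_i'$ are available as well. At least $(3k-k)/2=k$ subtrees are available, and we mark the roots of $s$ of them.

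This creates $s$ new pieces, each of ratio at most $\psi$. Every $K_i'$ keeps at least half of its volume, and its boundary grows by at most $\psi$ times the volume it loses. Its new ratio is therefore at most twice the old one, plus $\psi$ if it loses a subtree. The total ratio is at most

$$4\sum_{\text{cheap}}\rho_i+2s\psi\le4R.\qquad∎$$

### 6.2. Clustering the Coreset

**Lemma 9.** *In time $\tilde O(k^5)$, we can find a marking of a subset of $\mathcal C$, and $k$ resulting pieces, whose total ratio is within a factor 4 of the best such choice.*

*Proof.* Let $N=|\mathcal C|$. Contract every tree edge that is not directly above a node of $\mathcal C$. The result has $N$ non-root nodes, and we compute it by walking upwards from each node of $\mathcal C$. The weight $w(X)$ of a node is $\mathrm{vol}(X)$ minus the volumes of its children in the contracted tree.

Give each component of a marking a *declared volume* $W$, which is either $\infty$ or a power of two that is at most $\mathrm{vol}(V)$. The root component must declare $\infty$, and exactly $k$ components must declare a finite value. A finite declaration by a component $K$ is *admissible* if

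$$\sum_{X\in K}\lfloor2Nw(X)/W\rfloor\ge N.$$

This condition holds whenever $\mathrm{vol}(K)\ge W$, and it implies $\mathrm{vol}(K)\ge W/2$.

We minimise $\sum_K\partial K/W_K$ over markings and admissible declarations. Rounding the volumes of a best solution down to powers of two shows that the minimum is at most twice the best total ratio. Conversely, the total ratio of an admissible solution is at most twice its declared cost.

The minimum is computed by dynamic programming, absorbing the children of each node one at a time. A state records three values:

- the declaration $W$ of the component containing the node;
- that component's sum of floors so far, capped at $N$;
- the number of completed components with a finite declaration.

If we keep the edge to a child, the declarations must agree, and we add the sums and the counts. If we mark a child $X$ with declaration $W'$, we check admissibility when $W'$ is finite, update the count, and pay $\mathrm{cap}(X)(1/W+1/W')$.

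There are $O(Nk\log n)$ states, so each of the $N$ edges takes time $\tilde O(N^2k^2)$. Since $N=O(k\log n)$, the bound follows. ∎

**Labelling $Y$** Let $P_1,\dots,P_k$ be the vertex sets of the pieces found, where $P_k$ has the largest volume. We assign all remaining vertices to $P_k$. The enlarged set is the complement of $P_1\cup\dots\cup P_{k-1}$, so its conductance is at most

$$\sum_{i<k}\frac{\mathrm{cut}(P_i)}{\mathrm{vol}(P_k)}\le\sum_{i<k}\Phi(P_i). \tag{5}$$

Completing the partition therefore at most doubles the cost.

To label a vertex, we walk up from its leaf to the first marked node. If that node is the top of the $i$-th piece, we return $i$. In every other case we return $k$. This takes time $O(\log n)$.

## 7. Limitations

We do not obtain a purely multiplicative polylogarithmic ratio in polylogarithmic time for all values of the optimum. The additive term is what allows the defects of a set to pay for its volume in Lemma 3. Our ratio is inherited from a static tree cut sparsifier, rather than from an arbitrary normalised cut algorithm. The update time is amortised, since one refresh can be large. Finally, an edge of integer weight $w$ is handled as $w$ parallel edges, so it costs $w$ updates.

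## A. Formal Statement of Main Results

**Theorem 4** (Main result, formal). *Suppose that we are given a static algorithm as in Theorem 3, with quality $q$ and running time $O(m\tau)$. Let $\delta\in[1/\mathrm{poly}(n),1]$. Consider any sequence of $\mathrm{poly}(n)$ edge insertions and deletions on an initially empty loopless unweighted multigraph with at most $n$ vertices. The sequence may be chosen by an adaptive adversary. There is a data structure with amortised update time*

$$O(\delta^{-3}\log^3n+\delta^{-1}\tau)$$

*for which, with high probability, the following statements hold after every update.*

1. *It explicitly stores a hierarchy $\mathcal T$ of depth $O(\log n)$ such that every $S\subseteq V$ satisfies*
$$\mathrm{cut}(S)\le\mathrm{cut}_{\mathcal T}(S)\le57q\big(\mathrm{cut}(S)+\delta\,\mathrm{vol}(S)\big).$$
2. *Given any $k\le|V|$, it computes in time $\tilde O(k^5)$ a representation of a partition $\Pi$ into exactly $k$ non-empty sets with*
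$$\mathrm{NC}(\Pi)\le O(q)(\mathrm{OPT}_k+\delta).$$
*It then labels any set $Y\subseteq V$ in time $O(|Y|\log n)$.*

*Proof.* Randomness is used only in the static constructions. Each uses fresh random bits, and its guarantee covers all sets in a graph that is fixed when the call is made. By Lemma 3 there are polynomially many calls. All of them therefore succeed with high probability, whatever the adversary observes.

The update time follows from Lemma 4 and Section 5. Statement 1 follows from (2) and Lemmas 4, 5 and 6.

For statement 2, Lemmas 7, 8 and 9 give $k$ disjoint pieces of total ratio at most $16\cdot57qk(\mathrm{OPT}_k+\delta)$. By (2) and (5), the completed partition satisfies $\mathrm{NC}(\Pi)\le32\cdot57q(\mathrm{OPT}_k+\delta)$. ∎

Theorem 2 is statement 1. Theorem 1 follows from statement 2 by taking $q$ and $\tau$ from Theorem 3 and replacing $\delta$ with $\delta/(32\cdot57q)$.
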